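\documentclass[11pt, a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}[1]{\mathbb{P}\left({#1}\right)}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\op}[1]{\left\|{#1}\right\|_{\mathrm{op}}}
\newcommand{\fro}[1]{\left\|{#1}\right\|_{\mathrm{F}}}
\newcommand{\two}[1]{\left\|{#1}\right\|_{2}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\model}{\mathsf{G}_n(\mathbf{P},\mathbf{S})}
\newcommand{\signedblock}{\mathsf{SignedBlock}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Matrix Concentration for Random Signed Graphs\\ by an Elementary Count of Closed Walks}
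\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider random graphs with independent edges and independent edge signs. Robertson showed that the signed adjacency matrix of such a graph lies within $O(\sqrt{\alpha})$ of its mean with high probability, where $\alpha\gtrsim\log n$ is the scale of the expected degrees. We give a one-page proof of this theorem, with an explicit constant and for every $n\geq 2$. The proof counts closed walks with a multinomial coefficient and applies Markov's inequality. It needs no net, no symmetrization, no comparison matrix and no other tail bound. We then recover the accompanying results on signed Laplacians and the signed stochastic block model.

\medskip
{\footnotesize
\noindent\textbf{MSC2020:} 05C80, 05C22, 60B20, 62H30

\noindent\textbf{Keywords:} signed graphs, matrix concentration, trace method, graph Laplacians, stochastic block models}
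\end{abstract}

\section{Introduction}

Signed graphs have served as models of friendly and hostile relations since the work of Cartwright and Harary on structural balance~\cite{CH}. Spectral methods look for opposing groups in such a network by computing eigenvectors of its adjacency or Laplacian matrix. To justify these methods in a random model, one shows that the observed matrix is close to its mean in operator norm.

The model studied here joins each pair of nodes $i,j\in[n]=\{1,\dotsc,n\}$ with probability $p_{ij}$ and makes the edge negative with probability $s_{ij}$, all independently. Let $A$ be the signed adjacency matrix and $\ol{A}$ its mean. The main theorem of Robertson~\cite[Theorem 3.1]{Rob} reads as follows.

\begin{theorem}[Informal statement of Theorem~\ref{th:adjacency}]\label{th:intro}
Suppose that all the $s_{ij}$ are bounded away from $1/2$, and that $n\max_{i,j}|p_{ij}(1-2s_{ij})|\leq\alpha$ with $\alpha\gtrsim\log n$. Then for each fixed $r>0$, with probability at least $1-n^{-r}$,
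\[
    \op{A-\ol{A}}=O(\sqrt{\alpha}).
\]
\end{theorem}

Our contribution is a simpler proof. We expand the trace of $(A-\ol{A})^{2\ell}$ over closed walks and group the walks by the set of nodes they visit. Every node set, whatever its size, carries at most $(32e\ell)^{\ell}$ contributing walks from a given starting node (Lemma~\ref{lem:count}). The sum over node sets is then evaluated by the binomial theorem. Taking $\ell$ of order $\alpha$ finishes the proof.

\subsection{Related work}

The proof in~\cite{Rob} follows the method of Kahn and Szemer\'edi~\cite{FKS}, as developed in~\cite{FO,LR}. It discretizes the unit ball, treats ``light pairs'' of coordinates by Bernstein's inequality, and quotes the harder estimate for ``heavy pairs'' from the supplement to~\cite{LR}. Other routes to bounds of this type use Seginer's theorem~\cite{Seg}, Grothendieck--Pietsch factorization (see the survey~\cite{LLV}), or nonbacktracking matrices~\cite{BBK}. The classical walk encodings of~\cite{FK,Vu} give the order $\sqrt{\alpha}$ when $\alpha\gtrsim\log^4 n$.

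The closest earlier argument, and the simplest we know, is that of Bandeira and van Handel~\cite{BvH}. Their Corollary 3.12 and Remark 3.13 imply Theorem~\ref{th:intro}, and were applied to signed graphs in~\cite{CSST}. They compare trace moments with those of a smaller Gaussian matrix, whose norm they bound by Slepian's lemma and Gaussian concentration. Symmetrization and further concentration estimates then handle bounded entries. A version of the comparison for bounded entries appears in~\cite[Theorem 4.8]{LvHY}. Recently Fang and Meller obtained finer bounds by splitting an operator on polynomials according to node sets, and estimating the blocks by a moment comparison for polynomials and a net (see~\cite{Mel} and its account of~\cite{Fang}).

We share with these works the idea of reducing to the few nodes that one walk can visit. Each of them then needs a separate norm estimate for a small random matrix, and the introduction of~\cite{BvH} remarks that a purely combinatorial treatment of that step would be nontrivial. Lemma~\ref{lem:count} replaces both the auxiliary matrix and its norm estimate. The price is the sharp leading constant of~\cite{BvH}, which Theorem~\ref{th:intro} does not require.

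The two ingredients of the lemma are classical. Describing a walk by its exits from each node is the easy half of the BEST theorem~\cite{BEST}; Han~\cite{Han} uses that theorem in moment estimates for the spectral radius of nonsymmetric matrices. The inequality $e^y-y\leq e^{y^2}$ is familiar from the theory of subgaussian variables~\cite{Ver}. We are not aware of an earlier proof that combines them in this way.

\subsection{Outline of this article}

Section~\ref{sec:background} fixes notation. Section~\ref{subsec:adjacency} contains the entire proof of the main theorem. Sections~\ref{subsec:laplacian} and~\ref{sec:ssbm} state its consequences for Laplacians and community recovery, which are proved in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:background}

\subsection{Signed graphs and closed walks}

A signed graph on $[n]$ is described by a symmetric matrix $A=(a_{ij})$ with zero diagonal and entries in $\{0,\pm1\}$. We write $|A|$ for its entrywise absolute value, $d_i=\sum_j|a_{ij}|$ for the degrees, and $D=\mathrm{diag}(d_1,\dotsc,d_n)$. If no degree vanishes, the \emph{normalized signed Laplacian} is $\Lap=I-D^{-1/2}AD^{-1/2}$. Eigenvalues are listed in increasing order, and $\op{\cdot}$ and $\fro{\cdot}$ are the operator and Frobenius norms.

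A \emph{closed walk of length $2\ell$} is a sequence of nodes $i_0,i_1,\dotsc,i_{2\ell}=i_0$ in which consecutive nodes differ. We call it \emph{admissible} if no edge $\{i,j\}$ is traversed exactly once, counting both directions together.

\subsection{Random signed graphs}

Let $\mathbf{P}=(p_{ij})$ and $\mathbf{S}=(s_{ij})$ be symmetric matrices of probabilities with zero diagonal. As in~\cite{Rob}, $A\sim\model$ means that the entries $a_{ij}$, $i<j$, are independent and equal $1$, $-1$, $0$ with probabilities $p_{ij}(1-s_{ij})$, $p_{ij}s_{ij}$, $1-p_{ij}$. Thus
\[
    \ol{a}_{ij}:=\E a_{ij}=p_{ij}(1-2s_{ij}),\qquad \mathrm{Var}(a_{ij})\leq\E a_{ij}^2=p_{ij}.
\]
We put $\ol{A}=\E A$, $\ol{d}_i=\E d_i$, $\ol{D}=\E D$ and $\ol{\Lap}=I-\ol{D}^{-1/2}\,\ol{A}\,\ol{D}^{-1/2}$.

\section{Concentration of the adjacency and Laplacian matrices}\label{sec:concentration}

\subsection{Signed adjacency matrices}\label{subsec:adjacency}

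The first assertion below makes no assumption on the signs. The second is~\cite[Theorem 3.1]{Rob}, with an explicit constant and without the requirement that $n$ be large.\footnote{The informal Theorem 1.1 of~\cite{Rob} prints $\max_{i,j}|s_{ij}-1/2|$ in the hypothesis. The formal statement and its proof use the minimum, as we do.}

\begin{theorem}\label{th:adjacency}
Let $n\geq2$, $r>0$ and $A\sim\model$. If $n\max_{i,j}p_{ij}\leq\Delta$, then with probability at least $1-n^{-r}$,
\begin{equation}\label{eq:main}
    \op{A-\ol{A}}\leq16\sqrt{\Delta+4(r+3)\log n}.
\end{equation}
In particular, suppose that for some $c_0,c_1>0$,
\begin{equation}\label{eq:hyp}
    \min_{i,j}|s_{ij}-1/2|>c_0,\qquad n\max_{i,j}|\ol{a}_{ij}|\leq\alpha,\qquad\alpha\geq c_1\log n.
\end{equation}
Then with probability at least $1-n^{-r}$,
\[
    \op{A-\ol{A}}\leq C\sqrt{\alpha},\qquad C=16\sqrt{\frac{1}{2c_0}+\frac{4(r+3)}{c_1}}.
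\]
\end{theorem}

We first count the walks on a fixed node set.

\begin{lemma}\label{lem:count}
Let $U\subseteq[n]$, $i_0\in U$ and $\ell\geq1$. At most $(32e\ell)^{\ell}$ admissible closed walks of length $2\ell$ start at $i_0$ and have node set exactly $U$.
\end{lemma}

\begin{proof}
All indices range over $U$. Given such a walk, let $t_i$ be the number of its steps leaving $i$. These are positive integers with sum $2\ell$, so there are at most $2^{2\ell}$ possibilities for $(t_i)$. Fix one. It suffices to show that it arises from at most $(8e\ell)^{\ell}$ walks.

For $i\neq j$, let $m_{ij}$ be the number of steps from $i$ to $j$. Since the walk is closed and admissible,
\begin{equation}\label{eq:constraints}
    \sum_{j}m_{ij}=\sum_{j}m_{ji}=t_i\qquad\text{and}\qquad m_{ij}+m_{ji}\neq1.
\end{equation}
At each node, list in order the destinations of the steps leaving it. These lists determine the walk: start at $i_0$ and always follow the first unused entry at the current node. The list at $i$ contains $m_{ij}$ copies of $j$, so the number of walks with a given array $(m_{ij})$ is at most
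\[
    \frac{\prod_i t_i!}{\prod_{i\neq j}m_{ij}!}
    \;\leq\;\frac{\prod_i t_i^{t_i}}{\prod_{i\neq j}m_{ij}!}
    \;=\;(8\ell)^{\ell}\prod_{i\neq j}\frac{y_{ij}^{m_{ij}}}{m_{ij}!},
    \qquad\text{where } y_{ij}=\sqrt{\frac{t_it_j}{8\ell}}.
\]
The equality holds because $\sum_{i\neq j}m_{ij}=2\ell$ and the exponent of $t_i$ on the right is $\frac12\sum_j(m_{ij}+m_{ji})=t_i$.

Now sum the right side over all arrays of nonnegative integers, keeping only the second condition in~\eqref{eq:constraints}. The sum factors over the pairs $i<j$. For $y\geq0$ we have $e^y-y\leq e^{y^2}$, since $e^y\leq1+y+y^2$ if $y\leq1$ and $y\leq y^2$ otherwise. Hence the factor of one pair is
\[
    \sum_{\substack{a,b\geq0\\ a+b\neq1}}\frac{y_{ij}^{a+b}}{a!\,b!}
    =e^{2y_{ij}}-2y_{ij}\leq e^{4y_{ij}^2}=\exp\left(\frac{t_it_j}{2\ell}\right).
\]
As $\sum_{i<j}t_it_j\leq\frac12(2\ell)^2$, the product of these factors is at most $e^{\ell}$. This gives the bound $(8e\ell)^{\ell}$.
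\end{proof}

The theorem now follows by the trace method.

\begin{proof}[Proof of Theorem~\ref{th:adjacency}]
Put $X=(A-\ol{A})/2$ and $v=\Delta/4$. The diagonal of $X$ is zero, and the entries $x_{ij}$, $i<j$, are independent and centered, with $|x_{ij}|\leq1$ and $\E x_{ij}^2\leq v/n$. For an integer $\ell\geq1$,
\[
    \E\op{X}^{2\ell}\leq\E\tr X^{2\ell}=\sum\E\left[x_{i_0i_1}x_{i_1i_2}\dotsm x_{i_{2\ell-1}i_0}\right],
\]
where the sum is over closed walks of length $2\ell$. Each expectation factors over the distinct edges of the walk, so it vanishes unless the walk is admissible. An admissible walk with $h+1$ nodes has at least $h$ distinct edges. Each is traversed at least twice, and so contributes a factor of absolute value at most $\min\{1,v/n\}$. The walk therefore contributes at most $(v/n)^h$. Choosing the starting node and the $h$ other nodes, and applying Lemma~\ref{lem:count}, we obtain
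\begin{equation}\label{eq:moment}
    \E\op{X}^{2\ell}\leq n\sum_{h=0}^{n-1}\binom{n-1}{h}\left(\frac{v}{n}\right)^{h}(32e\ell)^{\ell}\leq ne^{v}(32e\ell)^{\ell}.
\end{equation}
By Markov's inequality and $e^2<8$,
\[
    \pr{\op{X}>16\sqrt{\ell}}\leq ne^{v}(e/8)^{\ell}\leq ne^{v-\ell}.
\]
Take $\ell=\lceil v+(r+1)\log n\rceil$. The right side is then at most $n^{-r}$, and $\ell\leq v+(r+3)\log n$ because $2\log n\geq1$. This proves~\eqref{eq:main}.

Under~\eqref{eq:hyp} we have $p_{ij}=|\ol{a}_{ij}|/|1-2s_{ij}|\leq\alpha/(2c_0n)$. The second assertion follows from~\eqref{eq:main} with $\Delta=\alpha/(2c_0)$ and $\log n\leq\alpha/c_1$.
\end{proof}

\begin{remark}\label{rmk:general}
The same proof applies to complex Hermitian $X$, with $\E|x_{ij}|^2$ in place of $\E x_{ij}^2$. Thus~\eqref{eq:main} also covers signs in $U(1)$; compare~\cite[Remark 3.5]{Rob}. Moreover,~\eqref{eq:main} remains true if $\Delta$ bounds only the expected degrees $\ol{d}_i$. We verify this in Appendix~\ref{subsec:proofs-concentration}.
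\end{remark}

\subsection{Signed Laplacian matrices}\label{subsec:laplacian}

Applying~\eqref{eq:main} to both $A$ and $|A|$ controls the Laplacian. The weaker of the two bounds below is~\cite[Theorem 3.6]{Rob}.

\begin{theorem}\label{th:laplacian}
Let $n\geq2$ and $r>0$, let $A\sim\model$ satisfy~\eqref{eq:hyp}, and put $\delta=\min_i\min\{d_i,\ol{d}_i\}$. There is $C=C(r,c_0,c_1)$ such that with probability at least $1-n^{-r}$,
\[
    \op{\Lap-\ol{\Lap}}\leq\frac{C\alpha^{3/2}}{\delta^2}\leq\frac{C}{2c_0}\cdot\frac{\alpha^{5/2}}{\delta^3},
\]
the assertion being vacuous when $\delta=0$.
\end{theorem}

The deduction, which shortens the one in~\cite{DLS,Rob}, appears in Appendix~\ref{subsec:proofs-concentration}.

\section{Application: Community recovery in the signed block model}\label{sec:ssbm}

The model $\signedblock_k(p,q,s)$ has two communities of $k$ nodes each, with $(p_{ij},s_{ij})=(p,s)$ inside a community and $(p_{ij},s_{ij})=(q,1-s)$ across. Every node has expected degree $\ol{d}=p(k-1)+qk$. Let $u$ be the unit vector equal to $(2k)^{-1/2}$ on one community and $-(2k)^{-1/2}$ on the other.

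Fix $0<s<1/2$ and $\gamma_1>\gamma_2>0$. In the \emph{dense setting}, $(p,q)=k^{-1/2}(\gamma_1,\gamma_2)$, so $\ol{d}=\Theta(k^{1/2})$. In the \emph{sparse setting}, $(p,q)=\frac{\log k}{k}(\gamma_1,\gamma_2)$ with $\gamma_2>1$, so $\ol{d}=\Theta(\log k)$. The next statement recovers~\cite[Theorems 1.2 and 1.3]{Rob}.

\begin{corollary}\label{cor:ssbm}
In either setting there are $C,c>0$, independent of $k$, such that for large $k$ the following holds with probability at least $1-k^{-c}$. The eigenvalue $\lambda_1(\Lap)$ is simple and has a unit eigenvector $u_1$ with
\[
    |\lambda_1(\Lap)-2s|\leq C\,\ol{d}^{\,-1/2},\qquad\two{u_1-u}\leq C\,\ol{d}^{\,-1/2}.
\]
The signs of $u_1$ and $u$ differ on at most a fraction $C^2/\ol{d}$ of the nodes. In the dense setting one may take $c=2$.
\end{corollary}

See Appendix~\ref{subsec:proofs-ssbm} for the proof.

\appendix

\section{Remaining proofs}\label{sec:proofs}

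Nothing in this appendix is used in the proof of Theorem~\ref{th:adjacency}.

\subsection{Proofs from Section~\ref{sec:concentration}}\label{subsec:proofs-concentration}

\begin{proof}[Proof of the last claim in Remark~\ref{rmk:general}]
It suffices to obtain the final bound in~\eqref{eq:moment} when $\sum_j\E|x_{ij}|^2\leq v$ for all $i$. An admissible walk with $h+1$ nodes can be written in exactly $h!$ ways as $\varphi\circ w$, where $w$ is an admissible walk from $0$ with node set $\{0,\dotsc,h\}$ and $\varphi$ is an injection of this set into $[n]$. Fix $w$ and a spanning tree $T$ among its edges. The walk $\varphi\circ w$ contributes at most
\[
    \prod_{\{a,b\}\in T}\E|x_{\varphi(a)\varphi(b)}|^2
\]
in absolute value. Summing this product over all maps $\varphi$, one leaf of $T$ at a time as in~\cite[Lemma 2.5]{BvH}, gives at most $nv^h$. By Lemma~\ref{lem:count}, the total is at most $n(32e\ell)^{\ell}\sum_{h\geq0}v^h/h!=ne^v(32e\ell)^{\ell}$.
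\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:laplacian}]
Apply~\eqref{eq:main} to $A$ and to $|A|\sim\mathsf{G}_n(\mathbf{P},0)$, with $\Delta=\alpha/(2c_0)$ and with $r+1$ in place of $r$. With probability at least $1-2n^{-r-1}\geq1-n^{-r}$, both $\op{A-\ol{A}}$ and $\op{|A|-\mathbf{P}}$ are at most $C_0\sqrt{\alpha}$, where $C_0=C_0(r,c_0,c_1)$. Assume this, and that $\delta>0$.

The matrices $R=D^{-1/2}$ and $Q=\ol{D}^{-1/2}$ have norm at most $\delta^{-1/2}$, and
\[
    \ol{\Lap}-\Lap=R(A-\ol{A})R+(R-Q)\ol{A}R+Q\ol{A}(R-Q).
\]
The mean value theorem gives $|R_{ii}-Q_{ii}|\leq|d_i-\ol{d}_i|/(2\delta^{3/2})$, and each row of $\ol{A}$ has Euclidean norm at most $\alpha/\sqrt{n}$. Therefore
\[
    \fro{\ol{A}(R-Q)}=\fro{(R-Q)\ol{A}}
    \leq\frac{\alpha\two{(|A|-\mathbf{P})\mathbf{1}_n}}{2\delta^{3/2}\sqrt{n}}
    \leq\frac{C_0\alpha^{3/2}}{2\delta^{3/2}}.
\]
It follows that $\op{\Lap-\ol{\Lap}}\leq C_0\alpha^{1/2}/\delta+C_0\alpha^{3/2}/\delta^2$. Since $\delta\leq\ol{d}_1\leq\alpha/(2c_0)$, both inequalities hold with $C=C_0(1+1/(2c_0))$.
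\end{proof}

\subsection{Proofs from Section~\ref{sec:ssbm}}\label{subsec:proofs-ssbm}

\begin{proof}[Proof of Corollary~\ref{cor:ssbm}]
We follow the deduction in~\cite{Rob}. Each degree is a sum of independent Bernoulli variables, so the Chernoff bound~\cite[Theorem 4.5]{MU} gives $\pr{d_i\leq(1-\theta)\ol{d}}\leq e^{-\theta^2\ol{d}/2}$ for $0<\theta<1$. In the dense setting take $\theta=1/2$. In the sparse setting take $\theta<1$ with $\theta^2(\gamma_1+\gamma_2)>2$. Apply Theorem~\ref{th:laplacian} with $n=2k$, $\alpha=2kp=\Theta(\ol{d})$, $c_0=(1-2s)/4$, $c_1=1$ and $r=3$. We obtain
\[
    \varepsilon:=\op{\Lap-\ol{\Lap}}=O\big(\ol{d}^{\,-1/2}\big)
\]
outside an event of probability at most $(2k)^{-3}+2ke^{-\theta^2\ol{d}/2}$. For large $k$ this is at most $k^{-2}$ in the dense setting, and at most $k^{-c}$ for some $c>0$ in the sparse setting.

The matrix $\ol{\Lap}=I-\ol{A}/\ol{d}$ has eigenvalue $2s$ on $u$, eigenvalue $2s+2(1-2s)qk/\ol{d}$ on $\mathbf{1}_{2k}$, and eigenvalue $1+(1-2s)p/\ol{d}$ on the orthogonal complement of these two vectors. The last two exceed $2s$ by at least the constant $g=2(1-2s)\gamma_2/(\gamma_1+\gamma_2)$. By Weyl's inequality, corresponding eigenvalues of $\Lap$ and $\ol{\Lap}$ differ by at most $\varepsilon$. Thus $|\lambda_1(\Lap)-2s|\leq\varepsilon$, and $\lambda_1(\Lap)$ is simple once $2\varepsilon<g$.

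Choose the sign of $u_1$ so that $\langle u_1,u\rangle\geq0$. Since $\two{(\ol{\Lap}-2sI)u_1}\leq2\varepsilon$, the component of $u_1$ orthogonal to $u$ has norm at most $2\varepsilon/g$. Hence
\[
    \two{u_1-u}^2=2-2\langle u_1,u\rangle\leq2\left(1-\langle u_1,u\rangle^2\right)\leq8\varepsilon^2/g^2.
\]
Each node at which the signs differ adds at least $1/(2k)$ to the left side, which bounds the fraction of such nodes.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BEST} T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. \emph{Simon Stevin} 28 (1951), 203--217.

\bibitem{BvH} A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44 (2016), 2479--2506.

\bibitem{BBK} F. Benaych-Georges, C. Bordenave and A. Knowles. Spectral radii of sparse random matrices. arXiv:1704.02945.

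\bibitem{CH} D. Cartwright and F. Harary. Structural balance: a generalization of Heider's theory. \emph{Psychol. Rev.} 63 (1956), 277--293.

\bibitem{CSST} M. Cucuringu, A. V. Singh, D. Sulem and H. Tyagi. Regularized spectral methods for clustering signed networks. arXiv:2011.01737.

\bibitem{DLS} S. Deng, S. Ling and T. Strohmer. Strong consistency, graph Laplacians, and the stochastic block model. \emph{J. Mach. Learn. Res.} 22 (2021).

\bibitem{Fang} Y. Fang. Dimension-free spectral norm bound for weighted Rademacher matrices. Preprint, Hexagon 2611.01405v1, 2026.

\bibitem{FO} U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. \emph{Random Structures Algorithms} 27 (2005), 251--275.

\bibitem{FKS} J. Friedman, J. Kahn and E. Szemer\'edi. On the second eigenvalue in random regular graphs. \emph{Proc. 21st ACM STOC} (1989), 587--598.

\bibitem{FK} Z. F\"uredi and J. Koml\'os. The eigenvalues of random symmetric matrices. \emph{Combinatorica} 1 (1981), 233--241.

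\bibitem{Han} Y. Han. Spectral radius concentration for inhomogeneous random matrices with independent entries. arXiv:2501.01079, revised version.

\bibitem{LvHY} R. Lata{\l}a, R. van Handel and P. Youssef. The dimension-free structure of nonhomogeneous random matrices. \emph{Invent. Math.} 214 (2018), 1031--1080.

\bibitem{LLV} C. M. Le, E. Levina and R. Vershynin. Concentration of random graphs and application to community detection. arXiv:1801.08724.

\bibitem{LR} J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.} 43 (2015), 215--237, and supplement.

\bibitem{Mel} R. Meller. Two-sided estimates for the spectral norm of matrices with independent entries. arXiv:2612.28522.

\bibitem{MU} M. Mitzenmacher and E. Upfal. \emph{Probability and Computing}, 2nd ed. Cambridge University Press, 2017.

\bibitem{Rob} S. J. Robertson. Matrix concentration for random signed graphs and community recovery in the signed stochastic block model. arXiv:2412.20620.

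\bibitem{Seg} Y. Seginer. The expected norm of random matrices. \emph{Combin. Probab. Comput.} 9 (2000), 149--166.

\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Vu} V. H. Vu. Spectral norm of random matrices. \emph{Combinatorica} 27 (2007), 721--736.

\end{thebibliography}

\end{document}
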